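\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\load}{\bar{\lambda}}

\begin{document}

\title{Serving Content with Unknown Demand:\\ a First-Moment Proof of the Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moharir, Ghaderi, Sanghavi and Shakkottai showed that learning demand first and placing content afterwards is order-wise worse than a myopic adaptive rule. Their system has $n$ servers, $\alpha n$ content-types with $\alpha>1$, exponential service times, and Poisson requests with load below one and Zipf exponent $\beta>1$. A learning-based policy keeps at most one copy of each type while it learns, and then fixes a placement that treats unseen types equally. Over a period $T=\Omega(1)$ of constant popularity, such a policy defers $\Omega(\min\{(nT)^{\beta/(2\beta-1)},n\})$ requests in expectation. If also $T=\oo(n^{\beta-1})$, the myopic rule defers $\OO((nT)^{1/\beta})$ requests with high probability.

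We prove the lower bound by combining three linear inequalities between expectations. The proof needs no concentration inequality and no case analysis, and it lets the learning phase end at any stopping time. We also include a condensed proof of the upper bound, so that the whole separation is self-contained.
\end{abstract}

\section{Introduction}

A content delivery system with many small servers has to decide what each server should store before it knows what users want. It can observe requests for a while and then commit to a placement, or it can keep revising the placement as requests arrive.

Moharir, Ghaderi, Sanghavi and Shakkottai \cite{MGSS} compared these two designs when the catalog grows in proportion to the number of servers. Their main result is that committing is order-wise suboptimal. It consists of a lower bound for learning-based static storage policies \cite[Theorem~1]{MGSS} and an upper bound for an adaptive policy called MYOPIC \cite[Theorem~3]{MGSS}.

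Most of the work lies in the lower bound. The proof in \cite{MGSS} describes the typical behavior of the system in each phase, through four lemmas and eight auxiliary events. It uses several Chernoff bounds, a large deviation estimate for sums of service times, and a missing-mass estimate adapted from \cite{MS00}. It also splits into cases according to the length of the learning phase and the share of servers given to unseen types.

We show that it is enough to track one number, the expected number $R$ of requests in the learning phase. The most popular type alone forces order $R$ deferrals, because at most one server holds it during that phase. The gain from learning is bounded by a linear function of $R$, through a union bound. Eliminating $R$ gives the theorem.

\subsection{Contributions}

All results concern the model of Section~\ref{sec:model}, with $\beta>1$, and the policies defined in Section~\ref{sec:results}.

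\textbf{A Simpler Proof:} We prove the lower bound of \cite{MGSS} for all $\beta>1$ and all interval lengths $T=\Omega(1)$, using first moments only (Theorem~\ref{thm:lower}). For MYOPIC, with $T=\oo(n^{\beta-1})$ and $nT\to\infty$, we condense the argument of \cite{MGSS} and claim no new idea (Theorem~\ref{thm:myopic}). Together these give the separation (Corollary~\ref{cor:sep}).

\textbf{By-products:} The length of the learning phase may depend on the observed requests, and the truncation of the lower bound at $n$ can be removed (Remark~\ref{rem:cap}). When popularity changes continuously at a fixed positive rate and $T=\Omega(1)$, the lower bound of \cite[Theorem~2]{MGSS} improves to $\Omega(nT)$ (Theorem~\ref{thm:lower2}).

\subsection{Organization and Basic Notations}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} states the theorems, numbered as in \cite{MGSS}, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:related} discusses earlier work.

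Asymptotic notation refers to $n\to\infty$, and w.h.p.\ stands for ``with probability tending to one''. The parameters $\alpha,\beta,\load,\nu$ are fixed, and implied constants may depend on them. They never depend on the policy.

\section{Setting and Model}
\label{sec:model}

We use the model of \cite{MGSS}.

\subsection{Server and Storage Model}

There are $n$ servers and $m=\alpha n$ content-types, where $\alpha>1$. A server holds one type and handles one request at a time. Any placement therefore omits at least $\delta m$ types, where
\[
\delta=1-1/\alpha>0.
\]

\subsection{Service Model}

A request is accepted by an idle server holding its type if there is one, and is \emph{deferred} otherwise. Service times are independent exponentials of mean $1$, and service is never interrupted. We write $D$ for the number of requests deferred in the interval of interest $[0,T]$, where $T=T(n)$.

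\subsection{Content Request Model}

\begin{assumption}
\label{ass:zipf}
Requests for the types of popularity rank $i=1,\dots,m$ form independent Poisson processes with rates
\[
\lambda_i=\load n p_i,\qquad p_i=\frac{i^{-\beta}}{\sum_{j=1}^m j^{-\beta}},
\]
where $0<\load<1$ and $\beta>1$.
\end{assumption}

With $\zeta=\sum_{j\ge1}j^{-\beta}$, we have
\begin{equation}
\label{eq:zipf}
i^{-\beta}/\zeta\le p_i\le i^{-\beta}.
\end{equation}

\subsection{Time Scales of Change in Popularity}

\noindent\textbf{Block Change Model:} The ranks stay fixed throughout $[0,T]$. In the analysis we refer to a type by its rank.

\noindent\textbf{Continuous Change Model:} Each type, independently at a constant rate $\nu>0$, picks another type uniformly at random and trades ranks with it. Thus each pair of ranks exchanges occupants at rate $2\nu/(m-1)$.

\section{Main Results and Discussion}
\label{sec:results}

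\subsection{Separating Learning from Content Placement}

A \emph{learning-based static storage policy} may be randomized and may know $T$ and $\beta$, but it cannot see the future. It works in two phases.

\noindent\textbf{Phase 1. Learning:} Up to a stopping time $\tau\le T$, the storage is fixed and no type is on more than one server. A type is \emph{seen} if it is requested in $[0,\tau]$, and \emph{unseen} otherwise.

\noindent\textbf{Phase 2. Storage:} At time $\tau$ the policy fixes a placement for the rest of the interval. Let $S$ be the set of types in it. Then $|S|\le n$, and every later request for a type outside $S$ is deferred. Unseen types are treated equally: given the history $\mathcal H$ of Phase~1, the probability $\PP(i\in S\mid\mathcal H)$ is the same for all unseen $i$.

\begin{remark}
This class contains the policies of \cite{MGSS}, which learn for a prescribed time or a prescribed number of arrivals. That paper asks for exactly one copy of each type in Phase~1. Since $m>n$, we ask for at most one. A server that is busy at time $\tau$ may keep its type or be reloaded when it finishes. In either case it accepts only one type during Phase~2.
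\end{remark}

\begin{theorem}
\label{thm:lower}
Under Assumption~\ref{ass:zipf} and the Block Change Model, if $T=\Omega(1)$, every learning-based static storage policy has
\[
\E[D]=\Omega\Big(\min\big\{(nT)^{\frac{1}{2-1/\beta}},\,n\big\}\Big).
\]
\end{theorem}

The same bound is given in \cite{MGSS} for the Continuous Change Model. In that model a constant fraction of the requests is in fact deferred.

\begin{theorem}
\label{thm:lower2}
Under Assumption~\ref{ass:zipf} and the Continuous Change Model, if $T=\Omega(1)$, every learning-based static storage policy has $\E[D]=\Omega(nT)$.
\end{theorem}

\subsection{Myopic Joint Learning and Placement}

The MYOPIC policy of \cite{MGSS} acts just after a request has been accepted or deferred. If there are idle servers and none holds the requested type, it writes that type onto one of them, chosen as follows.
\begin{itemize}
\item[-] If some type is on two or more idle servers, one of these copies is overwritten.
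\item[-] Otherwise, the least recently requested type on the idle servers is overwritten. Types never requested count as least recent.
\end{itemize}

As in \cite{MGSS}, the system starts with all servers idle at some fixed time $t_0\le0$, and the total request rate is $\load n$ from then on. The initial storage is arbitrary.

\begin{theorem}
\label{thm:myopic}
Under Assumption~\ref{ass:zipf} and the Block Change Model, if $T=\oo(n^{\beta-1})$ and $nT\to\infty$, then MYOPIC has $D=\OO((nT)^{1/\beta})$ w.h.p.\ and in expectation.
\end{theorem}

Since $(\beta-1)^2>0$, we have $1/\beta<1/(2-1/\beta)$. Also $(nT)^{1/\beta}=\oo(n)$ when $T=\oo(n^{\beta-1})$. This gives the separation of \cite{MGSS}.

\begin{corollary}
\label{cor:sep}
Under Assumption~\ref{ass:zipf} and the Block Change Model, let $T=\Omega(1)$ and $T=\oo(n^{\beta-1})$. Then the bounds of Theorems~\ref{thm:lower} and~\ref{thm:myopic} both hold. In particular, $\E[D]$ is of strictly smaller order under MYOPIC than under any learning-based static storage policy.
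\end{corollary}

\begin{remark}
Theorem~3 of \cite{MGSS} is printed without the conditions $\beta>1$ and $nT\to\infty$. Outside this range one can simply bound $D$ by the number $N$ of arrivals, which is Poisson with mean $\load nT$. If $\beta\le1$ and $nT\to\infty$, then $N\le nT\le(nT)^{1/\beta}$ w.h.p. If $nT\to0$, then $N=0$ w.h.p. If $nT=\Theta(1)$, then $N$ is bounded in probability, and the statement has to be read in that sense. Indeed, for any fixed $j$, the top $j$ types may be absent at time $0$, and they are all requested with probability bounded away from zero.
\end{remark}

\begin{theorem}
\label{thm:myopic2}
Under Assumption~\ref{ass:zipf} and the Continuous Change Model, if $T>0$ is a constant, then MYOPIC has $D=\OO(n^{1/\beta})$ w.h.p.\ and in expectation.
\end{theorem}

\section{Proofs of Main Results}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

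We use Wald's identity, which is optional stopping at the bounded time $\tau$. A counting process of intensity $\lambda$ has $\lambda\E[\tau]$ points in $[0,\tau]$ in expectation, and at most that many if its intensity is at most $\lambda$. In particular, the expected number of requests in Phase~1 is
\[
R=\load n\,\E[\tau],
\]
and type $i$ accounts for $Rp_i$ of them.

The proof rests on three facts.
\begin{enumerate}
\item Learning costs order $R$ deferrals (Lemma~\ref{lem:learn}).
\item If $R$ is small, each unpopular type is left out of $S$ with constant probability (Lemma~\ref{lem:omit}).
\item The requests for types outside $S$ are all deferred, apart from at most $R$ on average (Lemma~\ref{lem:store}).
\end{enumerate}

\begin{lemma}
\label{lem:learn}
For large $n$, $R\le2\zeta\,(\E[D]+1)$.
\end{lemma}

\begin{proof}
In Phase~1 at most one server holds type $1$. It completes services at rate at most $1$, and it accepts at most one request more than it completes. It therefore accepts at most $\E[\tau]+1$ requests in expectation, and so
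\[
\E[D]\ge(\lambda_1-1)\E[\tau]-1.
\]
By \eqref{eq:zipf}, $\lambda_1-1\ge\load n/(2\zeta)$ for large $n$.
\end{proof}

\begin{lemma}
\label{lem:omit}
For every type $i$,
\[
\PP(i\notin S)\ge\delta-R/m-Rp_i.
\]
\end{lemma}

\begin{proof}
Let $K$ be the number of seen types. Let $q$ be the common value of $\PP(j\in S\mid\mathcal H)$ over unseen $j$, with $q=0$ if there are none. Since $|S|\le n$, we have $q(m-K)\le n$. Since $q\le1$, it follows that $qm\le n+K$. Hence
\begin{equation}
\label{eq:omit}
\PP(i\in S)\le\PP(i\text{ is seen})+\E[q]\le Rp_i+\frac{n+\E[K]}{m},
\end{equation}
where $\PP(i\text{ is seen})\le Rp_i$ by Markov's inequality. Finally, $\E[K]\le R$ and $n/m=1-\delta$.
\end{proof}

\begin{lemma}
\label{lem:store}
$\E[D]+R\ge T\sum_{i=1}^m\lambda_i\,\PP(i\notin S)$.
\end{lemma}

\begin{proof}
The requests after $\tau$ form Poisson processes independent of $(\tau,S)$. Counting those for types outside $S$ gives
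\[
\E[D]\ge\E\Big[(T-\tau)\sum_{i\notin S}\lambda_i\Big]
\ge T\,\E\Big[\sum_{i\notin S}\lambda_i\Big]-\load n\,\E[\tau].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let
\[
k=\big\lfloor\min\{(nT)^{1/(2\beta-1)},\,n^{1/\beta}\}\big\rfloor .
\]
Then $k\to\infty$, and the claim is that $\E[D]=\Omega(k^\beta)$. We have $k^{2\beta-1}\le nT$ and $k^\beta\le m$, and $2k\le m$ for large $n$.

Put $c=\load2^{-\beta}/\zeta<1/2$. For each of the $k$ types with $k<i\le2k$, inequality \eqref{eq:zipf} and Lemma~\ref{lem:omit} give
\begin{equation}
\label{eq:block}
T\lambda_i\ge ck^{\beta-1},\qquad \PP(i\notin S)\ge\delta-2Rk^{-\beta}.
\end{equation}
Keeping only these types in Lemma~\ref{lem:store}, we get
\[
\E[D]+R\ge ck^\beta\big(\delta-2Rk^{-\beta}\big)\ge c\delta k^\beta-R.
\]
Lemma~\ref{lem:learn} now eliminates $R$:
\[
(1+4\zeta)\,\E[D]\ge c\delta k^\beta-4\zeta.\qedhere
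\]
\end{proof}

\begin{remark}
\label{rem:cap}
Theorem~\ref{thm:lower} remains true without the minimum with $n$. That is, $\E[D]=\Omega(x^\beta)$ for $x=(nT)^{1/(2\beta-1)}$.

If $x\le\delta m/2$, take $k=\lfloor x\rfloor$, and in \eqref{eq:omit} use
\[
\E[K]\le k+\sum_{j>k}Rp_j\le\delta m/2+mRk^{-\beta}.
\]
Then \eqref{eq:block} holds with $\delta/2$ in place of $\delta$, and the proof ends as before. If $x>\delta m/2$, note that $S$ omits at least $\delta m$ types, so Lemma~\ref{lem:store} gives
\[
\E[D]+R\ge T\lambda_m\delta m=\Omega(x^{2\beta-1}m^{1-\beta})=\Omega(x^\beta).
\]
Lemma~\ref{lem:learn} again eliminates $R$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower2}}

Here it suffices to count requests of rank $1$.

\begin{proof}
Let $W(t)$ be the type of rank $1$ at time $t$. At rate $2\nu$ it jumps to a uniformly chosen other type.

Between two accepted requests of rank $1$ in Phase~1, either $W$ jumps or the server holding $W$ completes a service. These events have total intensity at most $1+2\nu$. Thus
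\[
\E[D]\ge(\lambda_1-1-2\nu)\E[\tau]-1,
\]
and Lemma~\ref{lem:learn} still holds.

In law, $W$ is redrawn uniformly from all $m$ types at rate $2\nu m/(m-1)\ge2\nu$. So, given $S$ and the past at time $\tau$, the probability that $W(\tau+u)\notin S$ is at least $\delta(1-e^{-2\nu u})$. The request times of rank $1$ are independent of the exchanges. Therefore
\begin{align*}
\E[D]&\ge\delta\lambda_1\,\E\int_0^{T-\tau}(1-e^{-2\nu u})\,du\\
&\ge\delta\lambda_1\int_0^{T}(1-e^{-2\nu u})\,du-R.
\end{align*}
The last integral is at least $(T/2)(1-e^{-\nu T})=\Omega(T)$. Hence $\E[D]+R=\Omega(nT)$, and Lemma~\ref{lem:learn} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:myopic}}

Following \cite{MGSS}, we compare the number of idle servers with the number $U$ of distinct types requested in $[0,T]$. One tail bound is needed. If $\theta>1$ is fixed and $Y$ is Poisson with mean at most $y/\theta$, then
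\begin{equation}
\label{eq:poisson}
\PP(Y\ge y)\le\theta^{-y}\,\E[\theta^Y]\le e^{-(\ln\theta-1+1/\theta)y},
\end{equation}
and $\ln\theta-1+1/\theta>0$.

\begin{lemma}
\label{lem:lru}
If every request in $[0,T]$ finds more than $U$ idle servers, then $D\le U$ under MYOPIC.
\end{lemma}

\begin{proof}
Call a type \emph{active} once it has been requested in $[0,T]$. We show by induction over events that every active type has an idle copy. Then only the first request for each type can be deferred.

Service completions preserve this property. A request for type $i$ can occupy only a copy of $i$, and it leaves at least $U$ servers idle. If one of them holds $i$, nothing else changes. If not, MYOPIC creates an idle copy of $i$. Overwriting a duplicate does no harm. If there is no duplicate, the idle servers hold at least $U$ distinct types other than $i$, and at most $U-1$ of these are active. The least recently requested one, which is overwritten, is then inactive.
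\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:myopic}]
Let $k=\lceil(nT)^{1/\beta}\rceil$, so that $k\to\infty$ and $k=\oo(n)$. The number $Y$ of requests in $[0,T]$ of rank greater than $k$ is Poisson, with mean at most
\[
nT\sum_{i>k}i^{-\beta}\le\frac{nTk^{1-\beta}}{\beta-1}\le\frac{k}{\beta-1}.
\]
Since $U\le k+Y$, inequality \eqref{eq:poisson} with $\theta=2$ gives $U=\OO(k)$ outside an event of probability $e^{-\Omega(k)}$.

Next, give every request a service time, even if it is deferred, and call the request \emph{open} until that time has elapsed. Each busy server is handling an open request. By Poisson thinning, the number of requests open just before time $t$ is Poisson with mean
\[
\load n\int_{t_0}^te^{-(t-s)}\,ds\le\load n,
\]
and it is independent of the arrivals from $t$ on. By \eqref{eq:poisson}, the expected number of requests in $[0,T]$ that find at least $(1+\load)n/2$ others open is at most $\load nTe^{-\Omega(n)}$. This is $e^{-\Omega(n)}$, because $nT=\oo(n^\beta)$.

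Outside an event of probability $e^{-\Omega(k)}$, then, $U=\OO(k)=\oo(n)$ and every request finds more than $(1-\load)n/2$ idle servers. For large $n$, Lemma~\ref{lem:lru} gives $D\le U=\OO(k)$.

Finally, $D$ is at most the number of arrivals, whose second moment is $\OO(k^{2\beta})$. By Cauchy--Schwarz, the exceptional event contributes $\OO(k^\beta)e^{-\Omega(k)}=\oo(1)$ to $\E[D]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:myopic2}}

\begin{proof}
Keep $k$ and $Y$ as above. Let $Y'$ count the exchanges in $[0,T]$ between a rank at most $k$ and a rank greater than $k$. It is Poisson with mean
\[
2\nu T\,\frac{k(m-k)}{m-1}\le2\nu Tk=\OO(k).
\]
At most $k+Y'$ types occupy one of the top $k$ ranks during $[0,T]$, so $U\le k+Y+Y'$. By \eqref{eq:poisson}, again $U=\OO(k)$ outside an event of probability $e^{-\Omega(k)}$. The rest of the preceding proof does not involve the ranks, and $k=\Theta(n^{1/\beta})$.
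\end{proof}

\section{Related Work}
\label{sec:related}

The model, the policies and the separation are due to Moharir, Ghaderi, Sanghavi and Shakkottai. Their conference paper \cite{MGSSconf} has a lower bound for $\beta>2$, which \cite{MGSS} strengthens and extends to $\beta>1$. We know of no other proof of that bound. From \cite{MGSS} we keep the idea of weighing the two phases against each other, and the observation that equal treatment leaves unseen types unstored with constant probability. The simplification comes from charging the cost of learning to one server and from writing the gain as a linear function of $R$. Our proofs of Theorems~\ref{thm:myopic} and~\ref{thm:myopic2} follow the plan of \cite{MGSS}, including the invariant in Lemma~\ref{lem:lru} and the comparison with an infinite-server queue.

Policies that learn and then commit are also studied for bandits. Garivier, Kaufmann and Lattimore \cite{GKL} prove that they are suboptimal for two Gaussian arms. They allow exploration to end at a stopping time, and they split the regret into an exploration term and a term for a wrong commitment. Lemmas~\ref{lem:learn} and~\ref{lem:store} play these two roles here.

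Lemma~\ref{lem:lru} is a relative of the fact, used by Sleator and Tarjan \cite{ST}, that LRU faults at most once per page on a request sequence whose distinct pages fit in the cache. The order $(nT)^{1/\beta}$ for the number of distinct types is classical in occupancy theory; see the survey of Gnedin, Hansen and Pitman \cite{GHP}. Leconte, Lelarge and Massouli\'e \cite{LLM} study adaptive replication in a related loss network, by a mean-field approximation of its stationary loss rates.

\section{Conclusions}

For Zipf exponent $\beta>1$ and $T=\Omega(1)$, the lower bound of \cite{MGSS} on learning-based static storage follows from three inequalities that are linear in the expected length of the learning phase. Because only this expectation enters, the proof also covers policies that decide from the data when to stop learning. In the full separation from MYOPIC, the only tail estimate needed is the Poisson bound \eqref{eq:poisson}, and it is needed only for the upper bound.

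\end{document}
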